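\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Selector Risk Bound\\ for Abstaining From Uninformative Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are reliable on one part of the input space and close to random on the rest, a learner has to discover where to abstain. \citet{zhang2023} showed that this can be done by minimizing a selector loss built from the mistakes of a predictor. We give a short proof of their main theorem, with its original constants. The proof rests on one lemma about a single observation and one application of H\"older's inequality. It treats both accuracy conditions of the theorem together, and it allows the predictor to depend arbitrarily on the sample that trains the selector.
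\end{abstract}

\section{Introduction}

In financial and medical prediction, many inputs say little about their labels, and nothing in the data marks which inputs these are. \citet{zhang2023} model this situation by a hidden partition of the inputs into an informative and an uninformative region, whose noise levels are separated by a gap $\lb$. They take a predictor $\widehat f$ from a class $\F$, and then fit a selector $\widehat g$ from a class $\G$ to the pattern of its mistakes. Their main result, Theorem~1, says that a sample of size
\[
O\left(\frac{\log(|\G|/\delta)}{\lb\,\varepsilon}+\frac{\log(|\F|/\delta)}{\varepsilon}\right)
\]
suffices for excess selector risk $\varepsilon$. The predictor must be accurate, either overall or just on the informative region, and it may be trained on the same sample as the selector.

The original proof has several stages. A uniform Chernoff bound controls the empirical disagreement between $\widehat f$ and the true labeling function $f^*$. Two comparisons of empirical risks then replace $\widehat f$ by $f^*$. A variance-to-mean bound and Bernstein's inequality give an implicit inequality for the excess risk, which is then solved. For the second accuracy condition, the argument is run again with an enlarged class containing a hybrid of $\widehat f$ and $f^*$.

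We instead bound directly the probability that a fixed bad selector looks as good as the true one under \emph{some} accurate predictor. A Chernoff bound with a union bound over predictors would almost do this, but it would divide $\log|\F|$ by $\lb$. Raising the union bound to a power $\rho$ of order $\lb$ removes that loss. None of the stages listed above is then needed. The complete proof is in Appendix~\ref{app:proof}.

\section{Related work}

\textbf{Selective learning} goes back to the reject option studied by \citet{chow1970}. The model, the loss and the theorem considered here are due to \citet{zhang2023}. Theirs is the only earlier proof that we know of, and our comparisons refer to its arXiv version. We keep two of its ideas. One is the margin computation behind the admissible range of the weight $\beta$. The other is that departing from $f^*$ on the uninformative region can only penalize a wrong selector in expectation; we prove a version of this for exponential moments. Later work of \citet{zhang2025} bounds the conditional risk of a reweighted predictor, which is a different question.

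\textbf{Fast rates from exponential moments} are a known alternative to the variance-based analysis of margin conditions \citep{massart2006}; see the treatment of finite classes by \citet{vanerven2015}. Taking a fractional power of a union bound is the device of \citet{gallager1965} in channel coding. Inserting a weight common to all its terms is familiar from the Duman--Salehi form of Gallager's bound \citep{shamai2002}. The same use of H\"older's inequality combines exponential bounds with different rates in \citet[Proposition~7]{grunwald2023}. Our contribution is a weight that makes this device work for the selector loss.

\section{Problem formulation}

We recall the setting of \citet{zhang2023}. Predictors, selectors and labels take values in $\{+1,-1\}$.

\begin{definition}[Noisy Generative Process]\label{def:process}
The input space is partitioned into $\Omega_I$ and $\Omega_U$, and $\PP[\bx\in\Omega_I]=\alpha\in(0,1)$. The true selector $g^*$ equals $+1$ on $\Omega_I$ and $-1$ on $\Omega_U$. Let $f^*$ be a labeling function and let $0<\lb\le\lambda(\bx)\le\frac12$. Given $\bx$, a hidden variable $z\in\{+1,-1\}$ is drawn with
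\[
\PP[z=1\mid\bx]=\tfrac12+g^*(\bx)\lambda(\bx).
\]
The label $y$ is $f^*(\bx)$ if $z=1$, and an independent uniform sign if $z=-1$.
\end{definition}

\begin{assumption}\label{ass}
The sample $S_n=\{(\bx_i,y_i)\}_{i=1}^n$ consists of independent draws from Definition~\ref{def:process}. The classes $\F\ni f^*$ and $\G\ni g^*$ are finite.
\end{assumption}

The task is to approximate $g^*$ from $S_n$, without observing $z$.

\section{Our method}

\subsection{Selector loss}

\begin{definition}[Selector Loss, \citealp{zhang2023}]
For a weight $\beta>0$, let
\[
\ell(g;f)=\beta\,\one\{f(\bx)\ne y\}\one\{g(\bx)=1\}+\one\{f(\bx)=y\}\one\{g(\bx)=-1\}.
\]
Write $R(g;f,\beta)$ for its expectation and $R_{S_n}(g;f,\beta)$ for its sum over $S_n$.
\end{definition}

Put $b=1+\beta$ and $r=1-2/b$. The quantity $\frac b2(yf(\bx)-r)$ equals $1$ when $f(\bx)=y$ and $-\beta$ otherwise. Hence, for any fixed selector $g$,
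\begin{equation}\label{eq:Y}
\ell(g;f)-\ell(g^*;f)=\frac b2\,Y_f,
\qquad\text{where}\quad
Y_f=\one\{g(\bx)\ne g^*(\bx)\}\,g^*(\bx)\big(yf(\bx)-r\big).
\end{equation}

\subsection{Fractional union bound}

Let $\F_0\subseteq\F$ be nonrandom, and let $A_g$ be the event that $R_{S_n}(g;f,\beta)\le R_{S_n}(g^*;f,\beta)$ for some $f\in\F_0$. A subscript $i$ denotes evaluation at $(\bx_i,y_i)$. Take any $t>0$, any $\rho\in(0,1)$ and any bounded function $N(\bx,y)$. On $A_g$ some $f\in\F_0$ has $\sum_iY_{f,i}\le0$, so
\[
\one_{A_g}\le\Big(\sum_{f\in\F_0}e^{-t\sum_iY_{f,i}}\Big)^{\rho}
=\Big(\sum_{f\in\F_0}e^{\sum_i(N_i-tY_{f,i})}\Big)^{\rho}
\Big(e^{-\frac{\rho}{1-\rho}\sum_iN_i}\Big)^{1-\rho}.
\]
H\"older's inequality and the independence of the observations give
\begin{equation}\label{eq:holder}
\PP[A_g]\le\Big(\sum_{f\in\F_0}\big(\E\,e^{N-tY_f}\big)^n\Big)^{\rho}
\Big(\E\,e^{-\frac{\rho}{1-\rho}N}\Big)^{n(1-\rho)}.
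\end{equation}
We will choose $N$ to cancel the label noise that the predictors have in common. This allows $t$ to be an absolute constant, however small the gap is.

\section{Theoretical results}

\textbf{Main Result (Informal).} If the predictor makes few mistakes on $\Omega_I$, then minimizing the selector loss gives a nearly optimal selector, regardless of how the predictor was obtained.

\begin{thm}[Selector Risk Bound; Theorem~1 of \citealp{zhang2023}]\label{thm:main}
Under Assumption~\ref{ass}, let $\varepsilon>0$ and $\delta\in(0,1)$, and let
\begin{equation}\label{eq:beta}
\frac{3-2\lb}{1+2\lb}+\lb\;\le\;\beta\;\le\;\frac{3+2\lb}{1-2\lb}-\frac{\lb}{1-4\lb^2},
\end{equation}
where the upper limit is $+\infty$ if $\lb=\frac12$. Suppose that
\begin{equation}\label{eq:n}
n\ge\max\left\{\frac{32\beta^2\log(|\G|/\delta)}{\lb\,\varepsilon},\ \frac{24\beta\log(|\F|/\delta)}{\varepsilon}\right\}.
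\end{equation}
Let $\widehat f\in\F$, possibly dependent on $S_n$, satisfy one of the following with probability at least $1-\delta$:
\begin{itemize}
\item $\PP_{\bx}[\widehat f(\bx)\ne f^*(\bx)]\le\frac{\varepsilon}{8\beta}$;
\item $\PP_{\bx}[\widehat f(\bx)\ne f^*(\bx)\mid\bx\in\Omega_I]\le\frac{\varepsilon}{8\beta\alpha}$.
\end{itemize}
Then, with probability at least $1-2\delta$, every $\widehat g\in\argmin_{g\in\G}R_{S_n}(g;\widehat f,\beta)$ satisfies
\[
R(\widehat g;f^*,\beta)-R(g^*;f^*,\beta)\le\varepsilon.
\]
\end{thm}

\begin{remark}
The original statement also assumes $\beta\le10$, which we do not need. \citet{zhang2023} call the bound minimax-optimal because of a lower bound that they state as a separate theorem. We neither use nor reprove that result.
\end{remark}

\begin{remark}
Training on the same sample is delicate under the second condition, because $\widehat f$ is free to fit the noise on $\Omega_U$. The hybrid predictor in the original proof then depends on $S_n$, whereas the Bernstein step takes a union bound over $\G$ alone. Simply extending that union bound to $\F\times\G$ gives a term of order $\log|\F|/(\lb\varepsilon)$. Inequality~\eqref{eq:holder} handles the dependence at the stated sample size.
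\end{remark}

\begin{cor}[Recovering $g^*$]\label{cor}
In Theorem~\ref{thm:main} with $\beta=3$, we have $\PP_{\bx}[\widehat g(\bx)\ne g^*(\bx)]\le\varepsilon/(2\lb)$ with probability at least $1-2\delta$.
\end{cor}

This implies Corollary~1 of \citet{zhang2023}, whose bound is $4\varepsilon(1+2\lb)/\lb$.

\section{Conclusion and Future Work}

The selector risk bound follows from Hoeffding's lemma and H\"older's inequality. The proof also explains the shape of the sample size: the number of predictors enters the failure probability as $|\F|^{\rho}$ with $\rho$ of order $\lb$, so only $\log(|\G|/\delta)$ is divided by the gap. It would be interesting to find an equally direct argument for VC classes, which \citet{zhang2023} treat with local Rademacher averages.

\appendix

\section{Details of the Theoretical Results}\label{app:proof}

We omit the argument $\bx$ where no confusion can arise, and write
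\[
\Delta(g)=R(g;f^*,\beta)-R(g^*;f^*,\beta),\qquad
\err(f)=\PP_{\bx}[\bx\in\Omega_I,\ f\ne f^*].
\]

\subsection{Preliminary}

Let $h=\E[yf^*\mid\bx]=\frac12+g^*\lambda\in[0,1]$, and define the margin $m=g^*(h-r)$. By \eqref{eq:Y},
\begin{equation}\label{eq:excess}
\Delta(g)=\frac b2\,\E\big[m\,\one\{g\ne g^*\}\big].
\end{equation}
Condition~\eqref{eq:beta} gives $\beta\ge\frac{3-2\lb}{2}+\lb=\frac32$, so $b\ge\frac52$ and $\frac15\le r<1$. It can be rewritten as $\frac{4}{1+2\lb}+\lb\le b\le\frac{4}{1-2\lb}-\frac{\lb}{1-4\lb^2}$, so
\[
m\ge\frac{(1+2\lb)b-4}{2b}\ge\frac{\lb}{2b}\quad\text{on }\Omega_U,
\qquad
m\ge\frac{4-(1-2\lb)b}{2b}\ge\frac{\lb}{4b}\quad\text{on }\Omega_I.
\]
If $\beta\le3$, then $r\le\frac12$, and the second bound improves to $m\ge\lb$. Set $c=2$ if $\beta\le3$ and $c=4$ otherwise. In both cases
\begin{equation}\label{eq:margin}
\frac{\lb}{cb}\le m=|h-r|\le1.
\end{equation}

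\subsection{Proof of Sample Complexity Upper Bound}

Fix $g\in\G$. In \eqref{eq:holder} we take $t=\frac17$, $\rho=\frac{5\lb}{cb}\in(0,\frac12]$, and
\[
N=\one\{g\ne g^*\}\,k\Big(\zeta+\frac a2\Big),
\qquad\text{where}\quad
\zeta=g^*(yf^*-h),\quad k=\min\{h,(1-\rho)t\},\quad a=t-k.
\]
Here $k\ge0$ and $a$ depend only on $\bx$. We have $a=\max\{t-h,\rho t\}$. Since $t-h\le5tr-5th\le5tm$, and $\rho\le5m$ by \eqref{eq:margin}, it follows that
\begin{equation}\label{eq:a}
\rho t\le a\le5tm.
\end{equation}
Given $\bx$, the noise $\zeta$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) therefore gives
\begin{equation}\label{eq:subg}
\E[e^{s\zeta}\mid\bx]\le e^{s^2/2}\qquad\text{for all real }s.
\end{equation}

\begin{lemma}\label{lem:moments}
We have $\E\,e^{-\frac{\rho}{1-\rho}N}\le1$. Moreover, every $f\in\F$ satisfies
\[
\E\,e^{N-tY_f}\le1-\frac{7\Delta(g)}{40b}+\frac{\err(f)}{3}.
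\]
\end{lemma}

\begin{proof}
Both $N$ and $Y_f$ vanish where $g=g^*$, so condition on a point $\bx$ with $g\ne g^*$.

For the first claim, put $s=\frac{\rho k}{1-\rho}$. Then $0\le s\le\rho t\le a$, and \eqref{eq:subg} gives $\E[e^{-s(\zeta+a/2)}\mid\bx]\le e^{s(s-a)/2}\le1$.

For the second claim, put $M=e^{ta/2-tm}$. By \eqref{eq:a}, $M\le e^{-t(1-5t/2)m}=e^{-9m/98}$. Since $e^{-9/98}\le1-\frac9{98}+\frac12(\frac9{98})^2<1-\frac7{80}$, convexity in $m\in[0,1]$ gives $M\le1-\frac7{80}m$. There are three possibilities at $\bx$.
\begin{itemize}
\item If $f=f^*$, then $Y_f=m+\zeta$, and by \eqref{eq:subg}
\[
\E[e^{N-tY_f}\mid\bx]\le e^{ka/2-tm+a^2/2}=M.
\]
\item If $f\ne f^*$ and $\bx\in\Omega_U$, then $Y_f=r+yf^*=m+2h-\zeta$. Using \eqref{eq:subg}, $(t+k)^2=a^2+4tk$ and $k\le h$, we get
\[
\E[e^{N-tY_f}\mid\bx]\le e^{ka/2-tm-2th+(t+k)^2/2}=Me^{2t(k-h)}\le M.
\]
\item If $f\ne f^*$ and $\bx\in\Omega_I$, then $Y_f\ge Y_{f^*}-2$. The first case and $e^{2/7}<\frac43$ give
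\[
\E[e^{N-tY_f}\mid\bx]\le e^{2t}M\le M+\tfrac13.
\]
\end{itemize}
Averaging over $\bx$ yields $\E\,e^{N-tY_f}\le1-\frac7{80}\E[m\,\one\{g\ne g^*\}]+\frac13\err(f)$. By \eqref{eq:excess}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_0=\{f\in\F:\err(f)\le\frac{\varepsilon}{8\beta}\}$. This set is nonrandom, and either condition of the theorem gives $\PP[\widehat f\in\F_0]\ge1-\delta$.

Suppose that $\Delta(g)>\varepsilon$. Insert Lemma~\ref{lem:moments} into \eqref{eq:holder}, and use $1+u\le e^u$ together with the bound $\log|\F|\le\frac{n\varepsilon}{24\beta}$ from \eqref{eq:n}. With $w=\beta/b$, this gives
\[
\PP[A_g]\le\exp\left(-\rho n\varepsilon\Big[\frac{7}{40b}-\frac1{24\beta}-\frac1{24\beta}\Big]\right)
=\exp\left(-\frac{n\lb\varepsilon}{\beta^2}\cdot\frac{w(21w-10)}{24c}\right).
\]
Either $c=2$ and $w\ge\frac35$, or $c=4$ and $w\ge\frac34$. The last fraction is then at least $\frac{13}{400}$ or $\frac{23}{512}$, respectively. Both exceed $\frac1{32}$, so $\PP[A_g]\le\delta/|\G|$ by \eqref{eq:n}.

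Thus, with probability at least $1-2\delta$, we have $\widehat f\in\F_0$ and no event $A_g$ with $\Delta(g)>\varepsilon$ occurs. When $\widehat f\in\F_0$, the event $A_{\widehat g}$ does occur for every minimizer $\widehat g$, because $g^*\in\G$. Hence $\Delta(\widehat g)\le\varepsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

For $\beta=3$ we have $b=4$, $r=\frac12$ and $m=\lambda\ge\lb$. So \eqref{eq:excess} gives $\Delta(\widehat g)\ge2\lb\,\PP_{\bx}[\widehat g\ne g^*]$, and Theorem~\ref{thm:main} finishes the proof. \qed

\section{Technical Lemma}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $\zeta$ has mean zero and takes values in an interval of length $2$, then $\E\,e^{s\zeta}\le e^{s^2/2}$ for every real $s$.
\end{lemma}

\begin{proof}
We recall the standard argument. The function $\psi(s)=\log\E\,e^{s\zeta}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\zeta$ under the law reweighted by $e^{s\zeta-\psi(s)}$. That law lives on the same interval, so $\psi''\le1$ and $\psi(s)\le s^2/2$.
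\end{proof}

\end{document}
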